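# The Price of Not Knowing the Extreme Region: Optimal Regret with an Envelope-Chasing Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The extreme-region upper confidence bound (ER-UCB) bandit of Hu, Yu and Liao is judged by how many feedbacks reach a threshold $\rho$, but it is never told $\rho$. Its guarantee assumes instead that a hyper-parameter has been tuned to favor the right arm. In this paper, we ask what can be guaranteed when nothing about the threshold is known. We assume only that one arm is best above $\rho$, and allow the distributions to cross arbitrarily below it. For $K$ arms and $n$ trials, we characterize, up to a universal constant, all attainable worst-case regret bounds as functions of the probability of the extreme region. The criterion is a single Kraft-type inequality, and a new envelope-chasing strategy attains every bound that satisfies it. In particular, the minimax regret is $\Theta(K^{1/3}n^{2/3})$, with no logarithmic factor. No strategy is optimal for regions of all sizes, covering all sizes together costs an iterated logarithm, and uniform exploration followed by commitment is suboptimal.

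## 1 Introduction

Cascaded algorithm selection treats each learning algorithm as an arm of a bandit. A trial evaluates one random hyper-parameter setting, and only high scores are useful. Hu, Yu and Liao [2019] therefore introduced the *extreme-region regret*, which compares the number of feedbacks above a threshold $\rho$ with the number that the best arm would produce.

Their ER-UCB strategy does not use $\rho$. This is appropriate, since a user seldom knows in advance which score is excellent on a new task. However, its $O(K\ln n)$ bound assumes that a shift $\beta$ has been chosen so that a two-moment index prefers the arm that is best at $\rho$. The missing knowledge has thus moved into $\beta$, and a suitable $\beta$ need not exist (Section 4). What, then, is the cost of not knowing where the extreme region begins?

In this paper, we answer this question in the worst case, up to a universal constant. We assume that some arm is best at every threshold above $\rho$. The difficulty is that a large observed gap may lie below $\rho$, where it is irrelevant, and hide a small gap of the opposite sign above $\rho$. Suppose we wish to lose at most a fraction $b_k$ of the attainable extreme feedbacks whenever the region has probability about $2^{-k}$. We prove that this is possible, up to a constant factor in $b$, if and only if

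$$
\sum_{k:\,b_k<1}\exp\Big(-\frac{\eta\, n\,2^{-k}b_k^2}{K}\Big)\le\frac12,\qquad \eta=\inf_k b_k .
$$

Sufficiency is proved with the *envelope-chasing UCB* (EC-UCB) strategy, which uses only the order of the feedbacks. For $n\ge K$, the criterion gives the minimax regret $\Theta(K^{1/3}n^{2/3})$, against $\Theta(\sqrt{Kn})$ when $\rho$ is known. It also identifies exactly when an iterated logarithm must be paid.

The following sections cover background and related works, the EC-UCB bandit, two synthetic problems, and the conclusion. Complete proofs are in the supplementary material at the end.

## 2 Background & Related Works

There are $K\ge2$ arms and $n$ trials. Arm $i$ gives independent real feedbacks distributed as $X_i$. Let $p_i(x)=\Pr[X_i\ge x]$ and $p^*(x)=\max_i p_i(x)$. A possibly randomized strategy selects arm $I_t$ at trial $t$, and $T_i$ denotes the total number of pulls of arm $i$. The extreme-region regret [Hu et al., 2019] is

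$$
R_n(\rho)=\mathbb E\,\widehat R_n(\rho),\qquad \widehat R_n(\rho)=\sum_{t=1}^n\big(p^*(\rho)-p_{I_t}(\rho)\big).
$$

If $\rho$ is known, this is a Bernoulli bandit, with minimax regret $\Theta(\sqrt{Kn})$ [Audibert and Bubeck, 2009].

Extreme bandits seek the single largest feedback. Without assumptions they cannot match the best arm [Nishihara et al., 2016]. Positive results use tail models [Carpentier and Valko, 2014; Achab et al., 2017; Bhatt et al., 2021] or shape conditions near the top of the support [Balef et al., 2025]. The closest setting to ours is that of Baudry et al. [2022], who assume only that one tail dominates beyond an unknown point. Their QoMax guarantees start at a budget that depends on the instance. Our bounds concern the extreme-region regret, and hold at every budget and uniformly over instances. We know of no earlier bounds of this kind under tail dominance alone.

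Thresholds can also be viewed as objectives with decreasing priority. For finitely many lexicographic objectives, Hüyük and Tekin [2019] obtain $\tilde O(n^{2/3})$ regret, charging each pull only to the first objective in which it is suboptimal. Xue et al. [2025] obtain square-root rates, given a bound on the conflict between objectives. We have a continuum of objectives and no such bound, and we charge every pull.

Our characterization is in the spirit of the Pareto regret frontier of Lattimore [2015], which is indexed by arms. Related trade-offs arise for an unknown range [Hadiji and Stoltz, 2023] and unknown moments [Genalti and Metelli, 2026]. We also borrow several techniques:

- Choosing the largest region on which a candidate passes a test follows Lepski [1990].
- Halving the arms while increasing the sample size follows Even-Dar et al. [2006].
- That a known target value makes learning cheap is the theme of Bubeck et al. [2013].
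- Passing the mixture of past plays between epochs appears in Hadiji [2019] and Zhu and Nowak [2020].
- The iterated-logarithm cost of orthogonal alternatives is familiar from adaptive testing [Spokoiny, 1996].

## 3 Envelope-Chasing UCB Bandit

This section formulates the problem, derives the strategy, and states the matching bounds.

### 3.1 Bandit formulation for an unknown region

**Definition 1 (Settled threshold).** A threshold $\rho$ is *settled* if some arm $i$ satisfies $p_i(x)=p^*(x)$ for all $x\ge\rho$.

This is exactly the condition under which sublinear regret on all of $[\rho,\infty)$ is possible when the distributions are known. If it fails, every arm $i$ is strictly suboptimal at some $x_i\ge\rho$. Some arm has $\mathbb ET_i\ge n/K$, so $\max_iR_n(x_i)$ is linear in $n$.

The sets of arms that witness Definition 1 at different thresholds are nested and finite. Hence one arm, denoted $i^*$, witnesses all settled thresholds.

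Let $q_k=2^{-k}$ for $k=0,1,\dots$. A threshold has *level* $k=k(\rho)$ if $q_k/2<p^*(\rho)\le q_k$. Thresholds with $p^*(\rho)=0$ have zero regret and are ignored.

**Definition 2 (Regret profile).** A *profile* is a sequence $b=(b_k)_{k\ge0}$ of positive numbers. A strategy *attains* $b$ if

$$
R_n(\rho)\le b_{k(\rho)}\,n\,p^*(\rho)
$$

for all feedback distributions and all settled $\rho$. The strategy may depend on $K$, $n$ and $b$ only.

A value $b_k\ge1$ imposes no requirement. Define

$$
\eta=\inf_kb_k,\qquad A=\{k:b_k<1\},\qquad \Lambda(b)=\sum_{k\in A}\exp\Big(-\frac{\eta nq_kb_k^2}{K}\Big).
$$

For a multiple $cb$, the quantity $\Lambda(cb)$ is computed with the $\eta$ and $A$ of $cb$.

### 3.2 Deduction

Fix $b$ with $\Lambda(b)\le1/2$. We assume $A\neq\emptyset$, since otherwise every strategy attains $b$. The set $A$ is finite, because along an infinite $A$ the terms of $\Lambda$ would tend to 1. So $\eta=b_k$ for some $k\in A$, and that term gives $\eta^3n/K\ge\ln2$. Consequently,

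$$
M:=384\,\eta n/K\ \ge\ \eta^{-2}\ \ge\ 1. \tag{1}
$$

#### Envelope target

A *curve* is a bounded function on $\mathbb R\times A$, and $\|\cdot\|$ is the supremum norm. The curve of arm $i$ and the *envelope* are

$$
f_i(x,k)=\frac{\min\{p_i(x),q_k\}}{b_kq_k}\in[0,1/\eta],\qquad f^*=\max_if_i .
$$

The scaling makes an error of order one acceptable at every level. The empirical curve $\hat f_i$ replaces $p_i(x)$ by the observed frequency. The *shortfall* of a curve $h$ from a curve $g$ above $x$ is

$$
d_x(g,h)=\sup_{y\ge x,\ k\in A}\big(g(y,k)-h(y,k)\big)_+ .
$$

It satisfies the triangle inequality. For a finite list $\mathcal G$ of target curves, let

$$
\Phi_x(h)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}d_x(g,h).
$$

This function is convex and 1-Lipschitz in $h$, and nonincreasing in $x$. Thus every set $\{x:\Phi_x(h)\le\tau\}$ is empty, the whole line, or an upper half-line, and any two such sets are comparable by inclusion. This lets us work without $\rho$: if the set of $i^*$ contains $\rho$, then so does the largest set.

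#### Envelope-chasing UCB strategy

Estimating all curves accurately and then committing would lose two logarithms. A union bound over arms costs $\ln K$. Moreover, a wrong commitment can lose a constant fraction of the extreme feedbacks, so its probability must be $O(\eta)$, which costs $\ln(1/\eta)$.

We avoid both losses by pooling. Whichever arms are pulled, the average of their curves lies below $f^*$, and this average can be estimated without a union bound over arms. A run that nearly meets a target therefore certifies a new target that is almost as high. The longer the run, the more reliable the certificate.

---

**Algorithm 1: Envelope-chasing UCB Bandit**

**Input:** arms $[K]=\{1,\dots,K\}$; trial budget $n$; profile $b$.

**Procedure** (halt when $n$ trials are spent):

1. Set $h_0=0$. For $r=1,2,\dots$, repeat lines 2–3.
2. Set $g_r=\max\{h_{r-1},\ \mathtt{Scout}(r^2,4^{-r})\}$.
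3. Set $h_r=\mathtt{Chase}([K],(g_r),\tau_r,L_r)$, where $\tau_r=2\sqrt{r2^{-r}}$ and $L_r=2^r\lceil M\rceil$.

**Sub-procedure** $\mathtt{Chase}(S,\mathcal G,\tau,L)$:

4. Pull each arm of $S$ once. Let $s_j$ and $\hat f_j$ denote the current count and empirical curve of arm $j$ *within this call*.
5. Until the call has made $|S|L$ pulls, pull an arm $j\in S$ with the largest set $\{x:\Phi_x(\hat f_j+\tau+\tau L/s_j)\le\tau\}$.
6. Return $\frac1{|S|L}\sum_{j\in S}s_j\hat f_j-2\tau$.

**Sub-procedure** $\mathtt{Scout}(\tau,\delta)$:

7. Set $S=[K]$. For $\ell=1,2,\dots$, while $S\ne\emptyset$, repeat lines 8–10.
8. Set $L=\lceil4M\tau^{-2}\ln(2^{\ell+2}e/\delta)\rceil$. Pull each $j\in S$ a further $L$ times, and let $u_j$ be the empirical curve of these pulls.
9. Set $h'_\ell=\mathtt{Chase}(S,(u_j)_{j\in S},\tau,L)$.
10. Remove from $S$ the $\lceil|S|/2\rceil$ arms with the largest sets $\{x:d_x(u_j,h'_\ell)\le20\tau\}$.
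11. Return $\max_\ell h'_\ell$.

---

Ties are broken by index. Line 5 selects the arm whose optimistic curve meets the targets on the largest region, and line 6 is the pooled certificate. Line 10 removes the arms that the certificate already covers. Unlike in ordinary elimination, removing the best arm is harmless, because its curve has then been certified. Lines 2–3 pass the certificate through epochs of doubling length. The increasingly coarse calls to $\mathtt{Scout}$ restore the target after a failed epoch.

The only hyper-parameter is $b$, which states the guarantee wanted and requires no knowledge of the task. All computed curves are step functions with jumps at observed feedbacks. The strategy is therefore unchanged by a strictly increasing transformation of the scores.

### 3.3 Theoretical Analysis

Constants in $O$, $\Omega$ and $\Theta$ are universal unless stated otherwise. "Worst-case regret" means the supremum of $R_n(\rho)$ over distributions and settled thresholds.

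**Theorem 1 (Regret of EC-UCB).** *There is a universal constant $C$ such that, whenever $\Lambda(b)\le1/2$, EC-UCB attains $Cb$. More strongly, for all feedback distributions,*

$$
\mathbb E\ \sup_{\rho\text{ settled}}\ \frac{\widehat R_n(\rho)}{b_{k(\rho)}\,n\,p^*(\rho)}\le C .
$$

**Theorem 2 (Converse).** *If any strategy attains $b$, even just for feedbacks in $[0,1]$, then $\Lambda(56b)\le1/2$.*

Together, the theorems determine the attainable profiles, up to a constant factor, for every $K$ and $n$. We first apply them to regions of a given size.

**Corollary 1 (Minimax regret).** *For $0<p\le1$, the minimax regret over settled thresholds with $p^*(\rho)\le p$ is*

$$
\Theta\big(\min\{np,\ K^{1/3}(np)^{2/3}\}\big).
$$

These rates cannot all be achieved by one strategy. Keeping a single term in Theorem 2 shows that every attainable profile satisfies

$$
b_k=\Omega\Big(\min\Big\{1,\ \eta+\sqrt{K/(\eta nq_k)}\Big\}\Big). \tag{2}
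$$

A strategy that is optimal for $p=1$ has $\eta=O((K/n)^{1/3})$. By (2), it loses a constant fraction on some region of probability about $(K/n)^{2/3}$. A strategy tuned to that size loses only a fraction $O((K/n)^{1/9})$.

Nor can (2) be matched at all levels together.

**Corollary 2 (Iterated logarithm).** *Let $0<\eta\le1/2$, $a\ge1$ and $\eta^3n\ge aK$, and put*

$$
b_k=\max\Big\{\eta,\ \sqrt{aK/(\eta nq_k)}\Big\}.
$$

*If $a\ge\ln(4\log_2(1/\eta)+6)$, then EC-UCB attains $Cb$. Conversely, for each $D\ge1$ there are $c_D,\eta_D>0$ such that, if $\eta\le\eta_D$ and $Db$ is attainable, then $a\ge c_D\ln\ln(1/\eta)$.*

Finally, we show that two standard approaches miss the minimax rate. Call the following the *easy problem*. With $U$ uniform on $(0,1)$, arm 1 returns $U$, every other arm returns $U\mathbf 1\{U\ge1/4\}$, and $\rho=1/8$. Here arm 1 is best at every threshold.

**Proposition 1 (Fast rates on the easy problem).** *If a strategy has regret at most $G$ on the easy problem, where $0<G\le n/64$, then its worst-case regret is $\Omega(n\min\{1,\sqrt{K/G}\})$.*

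For fixed $K$ and large $n$, regret $O(K\ln n)$ on this one problem thus forces worst-case regret $\Omega(n/\sqrt{\ln n})$. Regret $O(\sqrt{Kn})$ on it forces $\Omega(K^{1/4}n^{3/4})$.

**Proposition 2 (Explore-then-commit).** *Suppose a strategy pulls every arm the same predetermined number of times and then commits to one arm. If $n/K$ exceeds a universal constant, its worst-case regret is $\Omega\big(K^{1/3}n^{2/3}\ln^{1/3}(n/K)\big)$.*

This applies to every tuning of QoMax-ETC [Baudry et al., 2022].

## 4 Synthetic Problems

We illustrate the assumption with two exact calculations.

**Gaussian arms.** Hu et al. [2019] use seven Gaussian arms, with $(\mu_i,\sigma_i)$ equal to

$$(.84,.07),\ (.84,.01),\ (.85,.04),\ (.85,.02),\ (.88,.01),\ (.88,.02),\ (.89,.01).$$

The best arm at $x$ minimizes $(x-\mu_i)/\sigma_i$. At $x=0.9$ this ratio is $6/7$ for arm 1 and at least 1 for the others, and it grows most slowly for arm 1. Hence every $\rho\ge0.9$ is settled, including their threshold $1.0$. At $x=0.89$, arm 7 is best. So no arm is best everywhere, and Theorem 1 applies without knowledge of the crossing point.

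**No appropriate shift.** The ER-UCB target is

$$\mu-\beta+\sqrt{\big(\sigma^2+(\mu-\beta)^2\big)/\theta}.$$

Let arm 1 return $1$ with probability $1/4$ and $1/3$ otherwise. Let arm 2 return $0.2$ or $0.8$ with equal probability. Both means are $1/2$, and the variances are $1/12<0.09$. The target therefore prefers arm 2 for every $\beta$ and every $\theta>0$. Yet only arm 1 reaches $\rho=0.9$. This threshold is settled, so Theorem 1 covers it.

## 5 Conclusion

This paper determines the worst-case cost of minimizing the extreme-region regret without knowing the region. One inequality characterizes the attainable profiles, and EC-UCB attains all of them up to a universal constant. Not knowing the threshold raises the minimax regret from order $\sqrt{Kn}$ to order $K^{1/3}n^{2/3}$, and forces a trade-off between common and rare regions. The results assume independent feedbacks and a known budget, and we have not optimized the constants.

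## References

- M. Achab, S. Clémençon, A. Garivier, A. Sabourin and C. Vernade. Max K-armed bandit: On the ExtremeHunter algorithm and beyond. arXiv:1707.08820, 2017.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- A. R. Balef, C. Vernade and K. Eggensperger. Put CASH on bandits: A max K-armed problem for automated machine learning. *NeurIPS*, 2025.
- D. Baudry, Y. Russac and E. Kaufmann. Efficient algorithms for extreme bandits. *AISTATS*, 2022.
- S. Bhatt, P. Li and G. Samorodnitsky. Extreme bandits using robust statistics. arXiv:2109.04433, 2021.
- S. Bubeck, V. Perchet and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
- A. Carpentier and M. Valko. Extreme bandits. *NIPS*, 2014.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
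- G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
- H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. *JMLR*, 2023.
- Y.-Q. Hu, Y. Yu and J.-D. Liao. Cascaded algorithm-selection and hyper-parameter optimization with extreme-region upper confidence bound bandit. *IJCAI*, 2019.
- A. Hüyük and C. Tekin. Lexicographic multiarmed bandit. arXiv:1907.11605, 2019.
- T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015.
- O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.
- R. Nishihara, D. Lopez-Paz and L. Bottou. No regret bound for extreme bandits. *AISTATS*, 2016.
- V. G. Spokoiny. Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 1996.
- B. Xue, Y. Wan, Z. Lu and Q. Zhang. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. arXiv:2511.05802, 2025.
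- Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

## Supplementary Material

### A. Proof of Theorem 1

Give each call of $\mathtt{Chase}$, and each execution of line 8, its own independent infinite stream of feedbacks for every arm. Statements about a call are conditional on the history before it. We assume that a settled threshold exists, since otherwise there is nothing to prove.

**Lemma 1.** *Let $\hat f_{j,s}$ be the empirical curve of the first $s$ feedbacks in a stream of arm $j$. For $\tau>0$, let*

$$
W_j=\sup_{s\ge1}\ s\big(\|\hat f_{j,s}-f_j\|-\tau\big)_+ .
$$

*Then $\mathbb E\exp(\tau W_j/M)\le e$.*

*Proof.* Write $m=\eta n/K$ and $\lambda_k=mq_kb_k^2$, so that $\sum_{k\in A}e^{-\lambda_k}\le1/2$. By the quantile transform, there are independent uniform variables $U_t$ such that the $t$-th feedback is at least $x$ exactly when $U_t\le p_j(x)$. Put

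$$
B_s(u)=\#\{t\le s:U_t\le u\}-su,\qquad Y_s(q)=\sup_{u\le q}|B_s(u)|.
$$

*One level.* The process $B_s(u)/(1-u)$ is a martingale in $u\in[0,1)$. Also $\mathbb Ee^{vB_s(q)}\le e^{sqv^2}$ for $|v|\le1$. For $q\le1/2$ and $0\le v\le1/2$, Doob's $L^2$ inequality, applied to the submartingale $\exp\big(v|B_s(u)|/(2-2u)\big)$, gives

$$
\mathbb Ee^{vY_s(q)}\le4\,\mathbb Ee^{2v|B_s(q)|}\le8e^{4sqv^2}.
$$

By reflection, $Y_s(1)$ is the maximum of two variables distributed as $Y_s(1/2)$. Hence $\mathbb Ee^{vY_s(q_k)}\le16e^{4sq_kv^2}$ for every $k\ge0$.

The sequence $Y_s(q_k)$ is a submartingale in $s$. For real $N>0$ and $0<y\le Nq_k$, the exponential maximal inequality with $v=y/(8Nq_k)$ gives

$$
\Pr\Big[\max_{s\le N}Y_s(q_k)>y\Big]\le16\exp\Big(-\frac{y^2}{16Nq_k}\Big). \tag{3}
$$

Next,

$$
s\,b_kq_k\,\big|\hat f_{j,s}(x,k)-f_j(x,k)\big|\le\min\{Y_s(q_k),\ sq_k\}. \tag{4}
$$

The bound $sq_k$ is immediate. If $p_j(x)\le q_k$, the bound $Y_s(q_k)$ holds because clipping is 1-Lipschitz. If $p_j(x)>q_k$, it holds because the observed frequency is at least $q_k+B_s(q_k)/s$. Thus the supremum over $x$ of the left side of (4) obeys the tail bound (3) for *all* $y>0$.

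*All levels.* For $z\ge1$ we have $\sum_ke^{-z\lambda_k}\le(\sum_ke^{-\lambda_k})^z\le2^{-z}$. A union bound over $k\in A$, with $z=y^2/(16mN)$, gives

$$
\Pr\Big[\max_{s\le N}s\|\hat f_{j,s}-f_j\|>y\Big]\le16\cdot2^{-z}\le16\exp\Big(-\frac{y^2}{24mN}\Big). \tag{5}
$$

For $z<1$, this bound is trivial.

*All times.* If $W_j>w>0$, then some $s$ has $s\|\hat f_{j,s}-f_j\|>\tau s+w$. Choose $i\ge0$ with $2^iw\le\tau s+w<2^{i+1}w$. Applying (5) with $y=2^iw$ and $N=2^{i+1}w/\tau$, and summing over $i$, we get

$$
\Pr[W_j>w]\le\min\Big\{1,\ 16\sum_{i\ge0}e^{-2^i\tau w/(48m)}\Big\}\le32\,e^{-8\tau w/M}.
$$

Integration gives $\mathbb Ee^{4\tau W_j/M}\le33$. Jensen's inequality finishes the proof, since $33^{1/4}<e$. ∎

By convexity, the same moment bound holds for an average of the $W_j$. Suppose that $0<\delta\le1$ and $\tau^2L\ge M\ln(2e/\delta)$. Markov's inequality then shows that, with probability at least $1-\delta$,

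$$
\frac1{|S|}\sum_{j\in S}W_j\le\tau L,\qquad\text{and}\qquad W_{i^*}\le\tau L\ \text{ if } i^*\in S. \tag{6}
$$

**Lemma 2.** *Let $L$ be an integer with $\tau^2L\ge M\ln(2e/\delta)$. Let $h$ be the output of $\mathtt{Chase}(S,\mathcal G,\tau,L)$, and let $F$ be the average of $f_{I_t}$ over its pulls. With probability at least $1-\delta$:*

*(a) $F-4\tau\le h\le F\le f^*$;*

*(b) if $i^*\in S$, then $\Phi_x(h)\le10\tau$ for every $x$ with $\Phi_x(f_{i^*})\le\tau$.*

*Proof.* Assume (6). Let $N=|S|L$, and let $s_j$ be the final counts. Then

$$
\Big\|\sum_js_j(\hat f_j-f_j)\Big\|\le\sum_j(\tau s_j+W_j)\le2\tau N,
$$

which gives (a).

For (b), fix $x$ with $\Phi_x(f_{i^*})\le\tau$. By (6), the optimistic curve of $i^*$ in line 5 always lies above $f_{i^*}$. So its set contains $x$, and hence so does the set of every arm selected in line 5.

Fix an arm $j$ and put $s=s_j-1$. If $s\ge1$, the last pull of $j$ was made in line 5, and the Lipschitz property gives

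$$
\Phi_x(f_j)\le\tau+(\tau+\tau L/s)+(\tau+W_j/s).
$$

Thus $s\,\Phi_x(f_j)\le3\tau s+\tau L+W_j$, and this also holds for $s=0$.

By (1), $1/\eta\le\sqrt M\le\tau\sqrt L\le\tau L$. Hence $\Phi_x(f_j)\le\Phi_x(f_{i^*})+1/\eta\le\tau+\tau L$. Adding the two bounds,

$$
s_j\Phi_x(f_j)\le3\tau s_j+2\tau L+W_j .
$$

Summing over $j$ and using convexity gives $\Phi_x(F)\le6\tau$. Now (a) gives $\Phi_x(h)\le10\tau$. ∎

**Lemma 3.** *$\mathtt{Scout}(\tau,\delta)$ makes $O\big(K+KM\tau^{-2}\ln(e/\delta)\big)$ pulls. With probability at least $1-\delta$, its output $g$ satisfies $g\le f^*$, and $d_\rho(f^*,g)\le21\tau$ for every settled $\rho$.*

*Proof.* Round $\ell$ has $|S|\le2^{1-\ell}K$ and makes $2|S|L$ pulls. Summing over $\ell$ gives the first claim.

Put $\delta_\ell=2^{-\ell-1}\delta$. Apply (6) to line 8, with $\tau/2$ and $\delta_\ell$ in place of $\tau$ and $\delta$. Except with probability $\delta_\ell$, the average of $\|u_j-f_j\|$ over $S$ is at most $\tau$, and $\|u_{i^*}-f_{i^*}\|\le\tau$ if $i^*\in S$. Lemma 2 applies to line 9 with failure probability $\delta_\ell$. All these events hold together with probability at least $1-\sum_\ell2\delta_\ell\ge1-\delta$, and we assume them. Then every $h'_\ell\le f^*$, so $g\le f^*$.

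Let $\rho$ be settled, and consider the round in which $i^*$ is removed. Since $f_j\le f_{i^*}$ on $[\rho,\infty)\times A$, we have $d_\rho(u_j,f_{i^*})\le\|u_j-f_j\|$. Hence $\Phi_\rho(f_{i^*})\le\tau$, and Lemma 2 gives $\Phi_\rho(h'_\ell)\le10\tau$.

By Markov's inequality, at least $\lceil|S|/2\rceil$ arms satisfy $d_\rho(u_j,h'_\ell)\le20\tau$. Line 10 ranks these arms before all others, so every removed arm satisfies this inequality. In particular,

$$
d_\rho(f^*,g)\le d_\rho(f_{i^*},u_{i^*})+d_\rho(u_{i^*},h'_\ell)\le21\tau. \qquad∎
$$

*Proof of Theorem 1.* Let $\bar r$ be the first $r\ge1$ with $KL_r\ge n$. Each pull contributes nonnegative regret, so we may let the strategy run to the end of epoch $\bar r$. By (1),

$$
\bar r\le1+\log_2(1/\eta)\le2M,\qquad \sum_{r\le\bar r}KL_r\le2\max\{2n,4KM\}=O(n).
$$

By Lemma 3, the calls to $\mathtt{Scout}$ together make

$$
O\Big(K\bar r+KM\sum_rr^{-3}\Big)=O(\eta n)
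$$

pulls.

Lemma 2 applies to line 3 with $\delta=4^{-r}$, because $\tau_r^2L_r\ge4rM\ge M\ln(2e\cdot4^r)$. Say that epoch $r$ *fails* if the conclusion of Lemma 3 fails in line 2 or that of Lemma 2 fails in line 3. Let $J$ be the last failed epoch up to $\bar r$, with $J=0$ if there is none. Then $\Pr[J=r]\le2\cdot4^{-r}$ for $r\ge1$, so $\mathbb E2^J\le3$.

Let $\rho$ be settled, and let $J+2\le r\le\bar r$. Epochs $r-1$ and $r$ do not fail, so $g_r\le f^*$ and $d_\rho(g_r,f_{i^*})=0$. Lemmas 2 and 3 give

$$
d_\rho(f^*,h_r)\le d_\rho(f^*,g_r)+10\tau_r\le\min\{21r^2,\ d_\rho(f^*,h_{r-1})\}+10\tau_r .
$$

Use the first term of the minimum at $r=J+2$, and the second term afterwards. Since $\sum_r\tau_r<\infty$,

$$
d_\rho(f^*,h_r)\le21(J+2)^2+10\sum_{i\ge1}\tau_i=O(2^J). \tag{7}
$$

Let $k=k(\rho)$. If $k\notin A$, the ratio in the theorem is at most 1. If $k\in A$, no true curve is clipped at $(\rho,k)$, so

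$$p^*(\rho)-p_j(\rho)=b_kq_k\,(f^*-f_j)(\rho,k).$$

By Lemma 2(a), line 3 of an epoch $r\ge J+2$ then contributes at most $KL_r\,b_kq_k\,d_\rho(f^*,h_r)$ to $\widehat R_n(\rho)$. By (7), these contributions total $O(2^Jnb_kq_k)$.

The remaining pulls belong to $\mathtt{Scout}$ or to epochs $r\le J+1$. There are $O(2^J\eta n)$ of them, and each costs at most $p^*(\rho)$. Since $\eta\le b_k$ and $q_k<2p^*(\rho)$, we obtain

$$\widehat R_n(\rho)=O(2^J)\,b_k\,n\,p^*(\rho).$$

The variable $J$ does not depend on $\rho$. Taking the supremum and then the expectation proves the theorem. ∎

### B. Proof of Theorem 2

We use a family of base problems $\nu_\ell$, $\ell\ge0$. Each pull draws a uniform $U\in(0,1)$. Arm 1 returns $1-U$, and every other arm returns $(1-U)\mathbf 1\{U\le3q_\ell/4\}$. The threshold $\rho_\ell=1-7q_\ell/8$ is settled and has level $\ell$. At this threshold, every arm other than arm 1 has gap $q_\ell/8=p^*(\rho_\ell)/7$. The pair $(\nu_0,\rho_0)$ is the easy problem.

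For $k\ge\ell$, let

$$
\phi_k=\mathbf 1_{(q_k/2,\ 5q_k/8]}-\mathbf 1_{(5q_k/8,\ 3q_k/4]} .
$$

These functions have mean zero and disjoint supports. To *perturb arm $j\neq1$ at level $k$ with amplitude $\alpha\in(0,1]$*, give its variable $U$ the density $1+\alpha\phi_k$.

In the perturbed problem, arm $j$ is best at all $x\ge1-5q_k/8$. So the threshold $1-5q_k/8$ is settled. It has $p^*=(5+\alpha)q_k/8\le3q_k/4$ and level $k$, and every other arm has gap $\alpha q_k/8$ there. The likelihood ratio of the first $s$ draws of arm $j$ satisfies

$$
Z_k=\prod_{t\le s}\big(1+\alpha\phi_k(U_t)\big),\qquad \mathbb EZ_k^2=\Big(1+\frac{\alpha^2q_k}4\Big)^s\le e^{s\alpha^2q_k/4}. \tag{8}
$$

Here and below, $\mathbb E$ and $\Pr$ without a subscript refer to the base problem.

**Lemma 4.** *Suppose a strategy attains $b$, and has $R_n(\rho_\ell)\le\xi np^*(\rho_\ell)$ on $\nu_\ell$, where $0<\xi\le1/56$. Put $v_k=32256\,\xi nq_kb_k^2/K$. Then*

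$$
\sum_{k\ge\ell:\ b_k\le1/56}\frac1{e^{v_k}-1}\le1 .
$$

*Proof.* We have $\mathbb E[n-T_1]\le7\xi n$, so some arm $j\ne1$ has $\mathbb ET_j\le14\xi n/K$. Let $s=\lfloor56\xi n/K\rfloor\le n/2$ and $\mathcal E=\{T_j>s\}$. Markov's inequality gives $\Pr[\mathcal E]\le1/4$.

For each $k$ in the sum, perturb arm $j$ at level $k$ with amplitude $48b_k$, and write $\Pr_k$ and $\mathbb E_k$ for this problem. The gap is $6b_kq_k\ge8b_kp^*$. Since the strategy attains $b$, we get $\mathbb E_k[n-T_j]\le n/8$, and hence $\Pr_k[\mathcal E]\ge3/4$.

The event $\mathcal E$ is determined by the first $s$ draws of arm $j$, the draws of the other arms, and the internal randomness of the strategy. Therefore

$$
\mathbb E\big[(Z_k-1)\mathbf 1_{\mathcal E}\big]=\Pr\nolimits_k[\mathcal E]-\Pr[\mathcal E]\ge\tfrac12 .
$$

In particular, $Z_k-1$ is not almost surely zero. The variables $Z_k-1$ have mean zero. They are orthogonal, because disjoint supports give $\mathbb EZ_kZ_{k'}=1$ for $k\ne k'$. By (8), $\mathbb E(Z_k-1)^2\le e^{v_k}-1$, since $56\cdot48^2/4=32256$. Bessel's inequality now gives

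$$
\sum_k\frac{1/4}{e^{v_k}-1}\le\operatorname{Var}(\mathbf 1_{\mathcal E})\le\frac14. \qquad∎
$$

*Proof of Theorem 2.* Let $A'=\{k:b_k<1/56\}$, which we may assume is nonempty. Apply Lemma 4 with any $\ell\in A'$ and $\xi=b_\ell$. If $A'$ were infinite, $v_k$ would tend to zero along it, contradicting the lemma. So $A'$ is finite, and we can take $\ell$ with $b_\ell=\eta$ and $\xi=\eta$.

For $k\in A'$ with $k\ge\ell$, the lemma shows that each $e^{-v_k}$ is at most $1/2$, and that these terms sum to at most 1. For $k<\ell$, we have $v_k\ge2^{\ell-k}v_\ell\ge2^{\ell-k}\ln2$. These terms are therefore also at most $1/2$ each, and sum to at most 1. Since $56^3\ge3\cdot32256$,

$$
\Lambda(56b)\le\sum_{k\in A'}e^{-3v_k}\le\frac14\sum_{k\in A'}e^{-v_k}\le\frac12. \qquad∎
$$

### C. Proofs of the Corollaries and Propositions

*Proof of Corollary 1.* Choose $\ell$ with $q_\ell/2<p\le q_\ell$, and put $\eta=(2K/(nq_\ell))^{1/3}$. The upper bound $np$ always holds, and it suffices if $\eta\ge1$.

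Otherwise, let $b_k=2^{k-\ell}\eta$ for $k\ge\ell$, and $b_k=1$ for $k<\ell$. Then $\Lambda(b)\le\sum_{i\ge1}e^{-2^i}<1/2$. At every level $k\ge\ell$, Theorem 1 gives regret at most $Cb_knq_k=C\eta nq_\ell=O(K^{1/3}(np)^{2/3})$.

Conversely, suppose the regret is at most $R>0$ at all settled thresholds with $p^*(\rho)\le p$. Put $k=\ell+1$, so that $p/2\le q_k<p$. The strategy attains the profile with $b_k=2R/(nq_k)$ and all other entries equal to 1. By Theorem 2, either $56b_k\ge1$ or $(56b_k)^3nq_k/K\ge\ln2$. These cases give $R=\Omega(np)$ and $R=\Omega(K^{1/3}(np)^{2/3})$, respectively. ∎

*Proof of Corollary 2.* Let $t_k=\sqrt{aK/(\eta nq_k)}$, so that $t_0\le\eta$ and $t_{k+1}=\sqrt2\,t_k$. Then $\inf_kb_k=\eta$, and the $k$-th term of $\Lambda(b)$ is $\exp(-a\max\{1,\eta^2/t_k^2\})$.

At most $2\log_2(1/\eta)+1$ levels have $\eta\le t_k<1$, and each contributes $e^{-a}$. The levels with $t_k<\eta$ contribute at most $\sum_{i\ge0}e^{-2^ia}\le2e^{-a}$. Hence $\Lambda(b)\le(2\log_2(1/\eta)+3)e^{-a}$, and Theorem 1 gives the first claim.

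For the converse, at least $2\log_2(1/(56D\eta))-1$ levels have $\eta\le t_k<1/(56D)$. Each contributes $\exp(-(56D)^3a)$ to $\Lambda(56Db)$. For small $\eta$, Theorem 2 therefore gives

$$
a\ge(56D)^{-3}\ln\Big(4\log_2\frac1{56D\eta}-2\Big). \qquad∎
$$

*Proof of Proposition 1.* Let $R>0$ bound the worst-case regret. The strategy attains the profile with $b_0=2R/n$ and all other entries equal to 1. Apply Lemma 4 with $\ell=0$ and $\xi=8G/(7n)\le1/56$. Either $b_0>1/56$, or $v_0\ge\ln2$. In the second case, $b_0^2=\Omega(K/G)$. ∎

*Proof of Proposition 2.* Suppose the worst-case regret is at most $\epsilon n$, with $\epsilon>0$. Since $n/K$ is large, we may assume $\epsilon\le(K/n)^{1/4}\le1/64$, as the claim is immediate for larger $\epsilon$. Let $s$ be the number of exploration pulls per arm, and let $\mathcal E$ be the event of committing to arm 2.

On the easy problem, $(K-1)s/8\le\epsilon n$, so $Ks\le16\epsilon n\le n/4$. At least $n/2$ trials remain after exploration, and hence $\Pr[\mathcal E]\le16\epsilon$.

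Now perturb arm 2 at level 0 with amplitude $32\epsilon$. Every other arm has gap $4\epsilon$, so $\mathcal E$ has probability at least $1/2$ in the perturbed problem. By the Cauchy–Schwarz inequality and (8),

$$
\tfrac14\le\Pr[\mathcal E]\;\mathbb EZ_0^2\le16\epsilon\,\exp(256\,\epsilon^2s)\le16\epsilon\,\exp(4096\,\epsilon^3n/K).
$$

Therefore $4096\,\epsilon^3n/K\ge\frac14\ln(n/K)-\ln64$, which proves the claim. ∎
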